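# Sparse Möbius Transforms from Comparisons Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial $f:\{0,1\}^n\to\mathbb R$ with $s$ non-cancelling monomials of degree at most $d$ can be learned from $O(sd\log(2n/d))$ evaluations. If the oracle reports only whether $f$ vanishes, exponentially many queries are needed. We show that this barrier can be broken without observing any value of $f$. A hypergraph with $s$ edges of size at most $d$, none containing another, can be recovered from $O(sd\log(2n/d))$ one-bit questions of the form "do these two vertex sets contain equally many edges?" The algorithm is deterministic, runs in polynomial time, and is optimal up to a constant factor.

When monomials may be nested, comparisons need not determine $f$, and the goal is the order that $f$ induces on the cube. For positive integer coefficients of total weight $W$, we recover this order with $\tilde O(W^2d\log n)$ comparisons and prove that the exponent $2$ is optimal. We also recover non-nested supports with real weights of polynomial dynamic range, and prove an exponential lower bound for unrestricted weights. All of these algorithms work when $f$ is observed through an unknown strictly increasing function.

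## 1 Introduction

Many set functions are sums of a few local conjunctions. Examples include the edge count of a hypergraph, the value of a bundle of complementary goods, and, after complementation, a coverage function. How quickly such a function can be learned depends sharply on what a query reveals.

**Detection and counting.** An edge-detection query asks whether a vertex set contains an edge. Learning $s$ edges of size at most $d$ in this way takes $(s/d)^{\Omega(d)}$ queries, even when no edge contains another (Angluin and Chen, 2008). An additive query returns the total weight of the edges inside the set. Erginbas, Kang, Polito and Ramchandran (2026) showed that $O(sd\log(2n/d))$ additive queries suffice. Their algorithm, FASMT, subtracts the known edges from each answer and tests whether anything remains.

**Comparison queries.** Subtraction requires a calibrated linear scale, which is often unavailable. An assay responds through an unknown curve, and a person may rank two bundles without pricing them. Treating the observed function $g\circ f$ as a new polynomial does not help, since it can have exponentially many monomials. We therefore study an oracle that only compares $f(X)$ with $f(Y)$.

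The difficulty is circular. To test whether $X$ contains an undiscovered edge, we need a reference set whose value equals the weight of the known edges in $X$. To trust that reference, we must know that it contains no undiscovered edge itself. Initially only the empty set can be trusted, and comparing against it is just edge detection. **We resolve this by making the search produce its own references: every search of a region that turns out to be empty calibrates a new point of the scale.**

### 1.1 Main Contributions

Write $D=O(d\log(2n/d))$ for the cost of locating one set of size at most $d$ by adaptive group testing. A family of sets is an *antichain* if no member contains another.

1. **Optimal reconstruction from equality tests.** We recover every antichain hypergraph with at most $4sD+1$ one-bit equality queries (Theorem 3). This matches the query and time bounds of FASMT with a much weaker oracle. Theorem 4 extends the method to unknown weights.
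2. **Arbitrary supports.** For every non-cancelling $s$-sparse polynomial taking $k$ values, $O(skD\log k)$ comparisons determine its order. They also give a list of at most $sk$ monomials containing its support (Theorem 5 and Corollary 6).
3. **Real weights.** We recover antichain supports in polynomial time when the weights are positive reals with polynomially bounded ratios (Theorem 8). Such functions can take exponentially many values.
4. **Lower bounds.** The first bound is optimal, nesting forces a quadratic cost, and some restriction on the weights is unavoidable (Theorem 9).

The table summarizes the bounds. The target is the support in the middle column, and the order in the right column unless stated otherwise.

| Coefficients | Antichain support | Arbitrary support |
|---|---|---|
| All equal to 1 | $\Theta(sd\log(n/d))$ | $O(s^2D\log 2s)$ |
| Positive integers, sum $\le W$ | $O(W(D+\log W))$ | $O(W^2D\log 2W)$ and $\Omega(W^2/\log W)$ |
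| Reals $\ge1$, sum $\le W$ | $O(sD+s^3Wd\log 2W)$ | support lists need size $W^{\Omega(\log W)}$ |
| Arbitrary positive | $2^{\Omega(\sqrt s)}$ | $2^{\Omega(\sqrt s)}$ |

### 1.2 Related Works

**Additive and Boolean oracles.** Chakrabarty and Huang (2012) and Wendler et al. (2021) learn sparse functions of this kind from $O(sn)$ evaluations. Bshouty and Mazzawi (2010) give optimal additive bounds for constant rank. The closest work is Erginbas et al. (2026), from which we take the depth-first group testing search and Lemma 1. All of these methods compute with the returned values. For edge detection, see Angluin and Chen (2008) and Abasi, Bshouty and Mazzawi (2014). Our antichain lower bound adapts the hidden-term construction of Angluin (1988).

**Comparisons and unknown links.** Balcan, Vitercik and White (2016) study learning set functions from pairwise comparisons. Kane, Lovett, Moran and Zhang (2017) and Cohen-Addad et al. (2025) use comparisons to infer properties of an unknown linear function of known features. Their bounds grow with the number of features, which here is at least $\binom nd$. Lemma 2 uses the subspace-of-ties idea of Cohen-Addad et al. Our main task is to find the features in the first place. Sparse recovery through an unknown link is possible with Gaussian measurements (Plan and Vershynin, 2016), but evaluations in the AND basis do not supply such measurements.

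## 2 Preliminaries

We identify a set $X\subseteq[n]$ with its indicator vector. The degree bound $1\le d\le n$ is known.

### 2.1 Sparse Polynomials over the Boolean Domain

Write
$$f(X)=\sum_{e\subseteq X}F(e),\qquad E=\{e:F(e)\neq0\}.$$
The members of the support $E$ are called *edges*. There are at most $s$ of them, each of size at most $d$. Comparisons cannot see a constant term, so we take $F(\emptyset)=0$. We let $k\ge2$ bound the number of distinct values of $f$.

We use the following assumption of Erginbas et al. throughout. Positive coefficients satisfy it.

**Assumption 1 (Non-cancellation).** Every non-empty subset of $E$ has non-zero total weight.

If the coefficients are positive integers with sum at most $W$, we may take $s=W$ and $k=W+1$.

### 2.2 The Comparison Model

A *comparison* returns the sign of $f(X)-f(Y)$ in $\{-,0,+\}$. An *equality query* returns only whether $f(X)=f(Y)$. The *order* of $f$ is the collection of answers to all comparisons.

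*Example: nested edges.* The polynomials $x_1+x_2$ and $x_1+x_2+x_1x_2$ have the same order, so comparisons cannot identify arbitrary supports. They do identify an antichain support, whose edges are the minimal sets with non-zero value.

### 2.3 Bins and References

We use a binary splitting tree in the style of Hwang (1972). It identifies an unknown set $e$ of size at most $d$ by tests of the form "does $e$ meet $H$?" Divide $[n]$ into $d$ nearly equal blocks and test the current block. On a positive answer, bisect it to find an element of $e$. Discard each element once its membership is known, and stop when $d$ elements have been found or none remain.

The tree has depth $D=O(d\log(2n/d))$, each step takes $O(n)$ time, and each leaf corresponds to exactly one set. We place negative answers on the left.

The *bin* $\mathcal B(v)$ of a node $v$ consists of the sets of size at most $d$ that reach $v$. Its *bin sum* is $V(v)=\sum_{e\in\mathcal B(v)}F(e)$. By Assumption 1, $V(v)=0$ exactly when the bin contains no edge. We then call $v$ *empty*. A set *precedes* $v$ if its leaf lies to the left of the subtree of $v$.

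For an internal node $v$, let $X_v$ be $[n]$ minus all tests answered negatively on the way to $v$. For a leaf, let $X_v$ be the unique set in its bin.

**Lemma 1 (Residual identity; Erginbas et al., 2026).** Every member of $\mathcal B(v)$ is contained in $X_v$. Every subset of $X_v$ of size at most $d$ belongs to $\mathcal B(v)$ or precedes $v$. Consequently,
$$f(X_v)=V(v)+\sum_{e\subseteq X_v,\ e\text{ precedes }v}F(e).\tag{1}$$

*Proof.* A set reaching $v$ avoids every test answered negatively on the way. A set whose path branches off to the right meets one of those tests, so it is not contained in $X_v$. ∎

The next structure records ties. Suppose we receive pairs $(X,p)$ with $p\in\mathbb R^r$ and $f(X)=\langle\psi,p\rangle$, for a fixed unknown $\psi$. A *reference list* consists of some of these pairs, with distinct values and in sorted order, together with a subspace $U\subseteq\psi^\perp$. Initially the list is empty and $U=\{0\}$.

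A vector $p$ *matches* a listed pair $(R,p_R)$ if $p-p_R\in U$. In that case $\langle\psi,p\rangle=f(R)$, so the match is unique.

The operation $\mathrm{Record}(X,p)$ does nothing if $p$ has a match. Otherwise it locates $X$ in the list by binary search. If $X$ ties with some $R$, it adds $p-p_R$ to $U$. If not, it inserts $(X,p)$.

**Lemma 2 (Reference lists).** After $\mathrm{Record}(X,p)$, the vector $p$ has a match. In any sequence of calls, at most $r+k$ change the structure, and $O((r+k)\log k)$ comparisons are made.

*Proof.* Both kinds of change give $p$ a match and preserve $U\subseteq\psi^\perp$. Each change increases $\dim U$ or adds a new value to the list. Only calls that make a change use the oracle. ∎

## 3 Algorithms

We begin with unweighted antichains, then allow nested edges, and finally treat real weights. All three algorithms are deterministic. Full proofs are in Appendix A.

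### 3.1 Self-Calibrating Sparse Möbius Transform

The Self-Calibrating Sparse Möbius Transform (SCSMT) stores the discovered edges in $K$. It also keeps a partial table of sets $R[c]$ known to contain exactly $c$ edges.

Suppose that $X_v$ contains $c$ known edges. If $R[c]$ exists, one equality query decides whether $v$ is empty. Otherwise the algorithm searches the bin anyway. When that search ends, every edge inside $X_v$ is known, so $X_v$ can serve as a reference from then on.

```
Algorithm 1: SCSMT
K ← {};  R[0] ← ∅;  Visit(root);  return K

Visit(v):
1  c ← number of members of K contained in X_v
2  if R[c] is defined and f(X_v) = f(R[c]): return     // prune
3  if v is a leaf: add X_v to K if c = 0
4  else: Visit(left child); Visit(right child)
5  c' ← number of members of K contained in X_v
6  R[c'] ← X_v                                         // calibrate
```

**Theorem 3 (SCSMT Correctness and Complexity).** Suppose that $E$ is an antichain and every edge has weight 1. Algorithm 1 recovers $E$ with at most
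$$4sD+1=O(sd\log(2n/d))$$
equality queries, in time $O((sd+n)sD)$. It does not need to know $s$.

*Proof. (Sketch.)* At any depth, at most $s$ bins are non-empty. Each empty bin that is searched fills a missing entry of $R$, and only $s$ entries can be missing. See Appendix A.1. ∎

With unknown weights, a reference list takes the place of the table.

**Theorem 4 (Weighted Antichains).** If $E$ is an antichain, it can be recovered with $O((s+k)(D+\log k))$ comparisons in time $\mathrm{poly}(n,s,k)$. Neither $s$ nor $k$ needs to be known.

### 3.2 Blind Sparse Möbius Transform

Line 3 of Algorithm 1 rejects any candidate that contains a known edge. With nested edges, such a candidate may be impossible to accept or reject. We handle this case by computing with symbolic bin sums.

The method works in a more general model. A query $X$ returns a vector $y(X)\in\mathbb R^k$, and
$$f(X)=\langle\psi,y(X)\rangle\tag{2}$$
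for a fixed unknown $\psi$. Comparisons provide such a readout: $y(X)$ is a unit vector naming the level set of $X$, and $\psi$ lists the unknown values of $f$.

**Pruning by sparsity.** Put all leaves in one *class*, and group the internal nodes into classes by depth. Bins in a class are disjoint, so at most $s$ of them are non-empty. The Blind Sparse Möbius Transform (BSMT) keeps $s$ linearly independent sets of vectors for each class, called *layers*. This is a linear-algebraic analogue of greedy forest packing (Nagamochi and Ibaraki, 1992).

```
Algorithm 2: BSMT
L ← {};  all layers empty;  Visit(root);  return L and (c_e)

Visit(v):
1  u_v ← y(X_v) − Σ { c_e : e in L, e ⊆ X_v }
2  if u_v lies in the span of each layer of v's class: return
3  add u_v to one layer of that class whose span misses it
4  if v is a leaf: add e = X_v to L, with c_e ← u_v
5  else: Visit(left child); Visit(right child)
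```

**Theorem 5 (BSMT Correctness and Complexity).** Given $s$ and an oracle satisfying (2), Algorithm 2 uses at most $2skD+1$ queries and $\mathrm{poly}(n,s,k)$ arithmetic operations. Its output satisfies $E\subseteq L$, $|L|\le sk$, and $F(e)=\langle\psi,c_e\rangle$ for every $e\in L$.

*Proof. (Sketch.)* The vector $u_v$ satisfies $\langle\psi,u_v\rangle=V(v)$. If a pruned node were non-empty, each layer would contain another non-empty bin, giving $s+1$ in one class. See Appendix A.2. ∎

**Corollary 6 (Arbitrary Supports).** Given $s$, one can use $O(skD\log k)$ comparisons and $\mathrm{poly}(n,s,k)$ time to find all inclusion-minimal edges and a list of at most $sk$ sets containing $E$.

Afterwards, any sequence of comparisons can be answered correctly, in polynomial time each, with $O(k\log k)$ further oracle calls in total. In particular, $O(skD\log k)$ comparisons determine the entire order of $f$.

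The last assertion is a query bound. It follows by processing all $2^n$ sets, which takes exponential time.

### 3.3 Pool Search for Real Weights

Real weights can produce exponentially many values and few useful ties. Suppose now that $E$ is an antichain, every weight is at least 1, and the weights sum to at most a known number $W$. Since comparisons are scale invariant, $W$ is simply a bound on the total weight divided by the smallest weight.

Given known edges $K\subseteq E$, call a set *live* if it contains an edge outside $K$. We cannot test liveness directly. However, a sufficiently long sorted list always has an entry that is safe to discard. Put $m=|K|$ and $t=\lceil 2W\rceil+3$.

**Lemma 7 (Thinning).** Given $mt+2$ sets sorted by $f$, one can find in polynomial time, without queries, an entry that is not the only live entry.

```
Algorithm 3: Pool search for an edge outside K
P ← ([n])
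repeat m + 1 times:
    P' ← empty list
    for each X in P:
        if X contains no member of K:
            if f(X) > f(∅): return an edge inside X
        else:
            choose e in K with e ⊆ X
            for each a in e:
                insert X \ {a} into P' by binary search
                if |P'| = mt + 2: delete the entry given by Lemma 7
    P ← P'
return "none"
```

**Theorem 8 (Pool Search Correctness and Complexity).** Under the assumptions of this subsection, repeated pool searches recover $E$ with $O(sD+s^3Wd\log 2W)$ comparisons in time $\mathrm{poly}(n,W)$.

*Proof. (Sketch.)* An unknown edge misses some vertex of each known edge, so branching preserves a live set. Thinning does too. After $m$ rounds no known edge remains in any set, and liveness can be tested against $\emptyset$. See Appendix A.3. ∎

## 4 Lower Bounds

The following bounds apply to adaptive randomized algorithms with success probability at least $2/3$.

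**Theorem 9 (Comparison Lower Bounds).**

**(a)** If $n\ge2d$ and $s\le(n/d)^{d/2}$, recovering unweighted antichains requires $\Omega(sd\log(n/d))$ comparisons.

**(b)** For all $z\ge3$ and $m\ge2$, there is a family of positively weighted antichains with
$$n=zm,\quad d=z(m-1),\quad s=z(z-1)m+1,\quad k=z(m+2)^{z-1}+2,$$
for which recovering either the support or the order requires $\Omega(m^z)$ comparisons. This is $\Omega(kd)$ for fixed $z$, and $2^{\Omega(\sqrt s)}$ for $m=2$.

**(c)** Fix $\varepsilon>0$. Recovering the order of a polynomial with positive integer coefficients of sum at most $W$ requires $\Omega(W^2/\log W)$ comparisons, even when $n=O(W^\varepsilon)$.

**(d)** Suppose that the coefficients are reals that are at least 1 and sum to at most $W$, and that edges may be nested. Any algorithm that outputs a list containing the support needs expected list size $W^{\Omega(\log W)}$ on some instance with $n\le W$. This holds however many comparisons it makes.

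*Proof. (Sketch.)* Part (a) is a counting argument. Part (b) hides a light edge in the gaps between other values. Parts (c) and (d) use many polynomials with the same order and different supports. See Appendix A.4. ∎

**Remark (The cost of nesting).** FASMT learns the instances in (c) from $O(W^{1+\varepsilon})$ evaluations, and Corollary 6 uses $\tilde O(W^{2+\varepsilon})$ comparisons. Thus, with nested edges, losing the numerical scale raises the exponent of $W$ from 1 to exactly 2. For antichains, Theorem 4 keeps it at 1.

## 5 Application to Hypergraph Reconstruction

**Uncalibrated measurements.** Suppose that measuring $X$ returns $g(f(X))$, where $g$ is unknown and injective. Theorem 3 recovers an unweighted antichain from $O(sd\log(2n/d))$ measurements. If $g$ is strictly increasing, Theorem 4, Corollary 6 and Theorem 8 also apply.

Alternatively, suppose that $g^{-1}$ lies in the span of $k$ known functions, such as a spline basis. Applying those functions to a measurement gives a readout satisfying (2). Theorem 5 then allows nested edges and arbitrary non-cancelling real weights.

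**Noisy binary measurements.** Suppose that measuring an unweighted antichain returns an independent bit with unknown mean $g(f(X))$. Assume that the means for distinct counts differ by at least $\Delta$, and that $\Delta$ and $s$ are known. Estimate each required mean to within $\Delta/5$, and declare equality when two estimates differ by less than $\Delta/2$. By Hoeffding's inequality and a union bound, $O(sD\Delta^{-2}\log(sD/\delta))$ measurements recover the hypergraph with probability $1-\delta$.

**Coverage preferences.** Let $n$ sets cover a universe of $W$ elements, each lying in at most $d$ of the sets. Give each element an edge consisting of the sets that contain it. The coverage of a selection $S$ is then $W-f([n]\setminus S)$. By Corollary 6, $O(W^2D\log 2W)$ comparisons determine which of any two selections covers more.

## 6 Conclusion and Open Questions

Equality tests suffice to reconstruct antichain hypergraphs of any rank with the optimal number of one-bit queries. For nested edges with integer weights, comparisons recover the order at a cost quadratic in the total weight, and this cost is necessary.

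**Open questions and future directions.**

- **Real weights.** We do not know the optimal dependence on $s$ and $W$ in Theorem 8. For nested real weights, we have no upper bound matching Theorem 9(d).
- **Nested edges of unit weight.** Theorem 9(c) uses multiplicities. Is a quadratic number of comparisons necessary without them?
- **Adaptivity.** Algorithm 1 creates its references sequentially. Can its query bound be achieved in few rounds?

## References

- H. Abasi, N. H. Bshouty and H. Mazzawi. On exact learning monotone DNF from membership queries. *ALT*, 2014.
- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- D. Angluin and J. Chen. Learning a hidden graph using $O(\log n)$ queries per edge. *JCSS*, 2008.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- M.-F. Balcan, E. Vitercik and C. White. Learning combinatorial functions from pairwise comparisons. *COLT*, 2016.
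- N. H. Bshouty and H. Mazzawi. Optimal query complexity for reconstructing hypergraphs. *STACS*, 2010.
- D. Chakrabarty and Z. Huang. Testing coverage functions. *ICALP*, 2012.
- V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv preprint, 2025.
- Y. E. Erginbas, J. S. Kang, E. Polito and K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.
- F. K. Hwang. A method for detecting all defective members in a population by group testing. *JASA*, 1972.
- D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 1992.
- Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory*, 2016.
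- C. Wendler, A. Amrollahi, B. Seifert, A. Krause and M. Püschel. Learning set functions that are sparse in non-orthogonal Fourier bases. *AAAI*, 2021.

## Appendix A. Missing Proofs

A visited node is *expanded* if it is not pruned in line 2 of Algorithm 1 or 2.

### A.1 Proofs for SCSMT

**Proof of Theorem 3.**

*Correctness.* We prove three invariants by induction over the execution.

1. On entry to $v$, the set $K$ consists of the edges preceding $v$.
2. On exit from $v$, it consists of those edges and the edges in $\mathcal B(v)$.
3. Every defined entry of the table satisfies $f(R[c])=c$.

On entry, (1) gives $f(X_v)=c+V(v)$. Hence, if $R[c]$ is defined, line 2 prunes exactly when $v$ is empty.

Consider an expanded leaf. If $c=0$, the test against $R[0]$ was made and failed, so $X_v$ is an edge. If $c>0$, then $X_v$ properly contains an edge, so the antichain condition shows that it is not an edge. Line 3 is correct in both cases.

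At an expanded internal node, the two recursive calls find the edges of the two child bins in order. In either case, Lemma 1 shows that every edge inside $X_v$ belongs to $K$ at line 5. Thus $f(X_v)=c'$, and line 6 preserves the third invariant. On exit from the root, $K=E$.

*Query complexity.* Fix a depth. At most $s$ nodes at this depth are non-empty.

Let $v$ be an empty expanded node at this depth. Its entry $R[c]$ was undefined when its visit began, so $1\le c\le s$. No edge is found during the visit. Therefore $c'=c$, and $R[c]$ is defined when the visit ends. Visits at one depth do not overlap in time, so different empty expanded nodes at this depth have different values of $c$.

At most $2s$ nodes are therefore expanded per depth. Internal nodes occur at $D$ depths, so at most $1+4sD$ nodes are visited. Each makes at most one query.

*Time complexity.* A visit takes $O(n)$ time to construct and store its sets, and $O(sd)$ time to count known edges. ∎

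**Proof of Theorem 4.**

Let $w=(F(e))_{e\in E}$. Define $\phi(X)\in\{0,1\}^E$ to indicate the currently known edges contained in $X$. The algorithm can store this vector because its coordinates outside $K$ are zero. If all edges inside $X$ are known, then $f(X)=\langle w,\phi(X)\rangle$.

Use a reference list with $\psi=w$, and begin with $\mathrm{Record}(\emptyset,0)$. Make two changes to Algorithm 1.

- In line 2, prune if $\phi(X_v)$ matches a reference $R$ and $f(X_v)=f(R)$.
- Replace lines 5 and 6 by $\mathrm{Record}(X_v,\phi(X_v))$, using the updated $K$.

*Correctness.* If a match exists on entry, (1) gives $f(X_v)-f(R)=V(v)$. The test then prunes exactly when $v$ is empty. When $c=0$, the vector $\phi(X_v)=0$ matches $\emptyset$, so the argument for leaves is unchanged. On exit, all edges inside $X_v$ are known, so the call to Record is valid. The first two invariants above follow by the same induction.

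*Query complexity.* An empty expanded node has no match on entry and has one on exit. Its vector does not change during the visit, so the reference structure must change. By Lemma 2, this happens for at most $s+k$ nodes at any depth.

Hence at most $2s+k$ nodes are expanded per depth, and pruning uses $O((s+k)D)$ queries. All calls to Record together use $O((s+k)\log k)$ more.

*Time complexity.* The only additional work is Gaussian elimination on vectors with entries in $\{-1,0,1\}$. ∎

### A.2 Proofs for BSMT

**Proof of Theorem 5.**

*Correctness.* We maintain the following on entry to each node $v$. All members of $L$ precede $v$, all edges preceding $v$ belong to $L$, and $\langle\psi,c_e\rangle=F(e)$ for every $e\in L$. Equations (1) and (2) then give
$$\langle\psi,u_v\rangle=V(v).$$

Suppose that $v$ is pruned although $V(v)\ne0$. Each of the $s$ layers spans $u_v$, so each contains a vector $u_{v'}$ with $V(v')=\langle\psi,u_{v'}\rangle\neq0$. Every node contributes to at most one layer. Together with $v$, we obtain $s+1$ disjoint non-empty bins, contradicting sparsity.

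Thus only empty nodes are pruned. At an expanded leaf with $e=X_v$, we have $\langle\psi,c_e\rangle=V(v)=F(e)$. The invariants are preserved, and at termination $E\subseteq L$.

*Complexity.* Each layer is linearly independent and so has at most $k$ vectors. Hence at most $sk$ nodes are expanded in each class. This gives $|L|\le sk$ and at most $1+2skD$ visits. A visit makes one query and $s$ span tests. ∎

**Proof of Corollary 6.**

Keep one representative of each value seen so far, in sorted order, and number the values in order of discovery. Binary search finds the number of any new query's value with $O(\log k)$ comparisons. Return the corresponding unit vector as $y(X)$, padding earlier vectors with zeros when a new value appears.

Equation (2) holds on all queried sets, which is all that the proof of Theorem 5 uses. Line 1 produces integers of magnitude at most $2^{|L|}$, so the bit complexity is polynomial.

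Every set with non-zero value contains a minimal edge. Every minimal edge has non-zero value and lies in $L$. The minimal edges are therefore the minimal members of $\{e\in L:f(e)\ne f(\emptyset)\}$, which can be found with at most $sk$ more queries.

Finally, put $P(X)=\sum_{e\in L,\,e\subseteq X}c_e$. Theorem 5 gives $f(X)=\langle\psi,P(X)\rangle$ for every $X$. Start a new reference list. To compare $X$ and $Y$, record $(X,P(X))$ and $(Y,P(Y))$, and read off the positions of their matches. Lemma 2 bounds the total cost by $O(k\log k)$ comparisons. ∎

### A.3 Proofs for Pool Search

**Proof of Lemma 7.**

Let the entries be $X_1,\dots,X_{mt+2}$ in nondecreasing order. Let $\phi(X)\in\{0,1\}^K$ indicate the known edges inside $X$, and put
$$v_j=\phi(X_{j+1})-\phi(X_j),\qquad 1\le j\le mt+1.$$

*Step 1: Finding a redundant difference.* From these vectors choose a basis of their span in which every vector has coefficients of absolute value at most 2. This is an approximate barycentric spanner (Awerbuch and Kleinberg, 2008).

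To find it, start with any basis. Whenever a vector has a coefficient of absolute value greater than 2, swap it for the corresponding basis vector. Each swap multiplies the Gram determinant by more than 4. That determinant is a positive integer at most $m^m$, so there are polynomially many swaps. If all vectors are zero, take the empty basis.

Remove the basis and repeat on the remaining vectors, $t$ times in all. At most $mt$ vectors are removed, so some $v_i$ remains. It has a representation with coefficients of absolute value at most 2 in each of $t$ disjoint bases. Summing the resulting inequalities gives
$$t\,|\langle w,v_i\rangle|\le2\sum_{j\ne i}|\langle w,v_j\rangle|\qquad\text{for every }w\in\mathbb R^K.\tag{3}$$
We output the entry $X_i$.

*Step 2: Safety.* Suppose that $X_i$ is the only live entry. Let $w$ be the true weights of $K$, and put
$$\rho=f(X_i)-\langle w,\phi(X_i)\rangle\ge1.$$
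The gaps $\gamma_j=f(X_{j+1})-f(X_j)$ are nonnegative and sum to at most $W$. We have $\langle w,v_i\rangle=\gamma_i+\rho$. If $i>1$, then $\langle w,v_{i-1}\rangle=\gamma_{i-1}-\rho$. Every other inner product equals $\gamma_j$. Thus (3) gives
$$t\rho\le2(W+\rho)\le(2W+2)\rho,$$
contradicting the choice of $t$. ∎

**Proof of Theorem 8.**

*Extracting an edge.* Suppose that $f(X)>0$. We descend the splitting tree, maintaining that the current bin contains an edge inside $X$ and that no such edge precedes it.

Let $v$ be the left child of the current node. By Lemma 1, $f(X\cap X_v)>0$ exactly when $\mathcal B(v)$ contains an edge inside $X$. We go left in that case and right otherwise. This preserves the invariant and finds an edge with at most $D$ comparisons against $\emptyset$. If $X$ contains no member of $K$, the edge is new.

*Correctness.* Suppose that $K\ne E$, so that $[n]$ is live. Let $X$ be a live set in the current pool, containing an unknown edge $e^*$.

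If $X$ contains no known edge, the search returns a new edge by the time it processes $X$. Otherwise it branches on some known edge $e\subseteq X$. The antichain condition gives a vertex $a\in e\setminus e^*$, so $X\setminus\{a\}$ is live. Once that set is inserted, Lemma 7 ensures that $P'$ retains a live entry.

After $j$ rounds, each set in the pool contains at most $m-j$ known edges. The search therefore returns a new edge by round $m+1$. If $K=E$, it returns "none". Starting from $K=\emptyset$, at most $s+1$ searches recover $E$.

*Complexity.* A search processes at most $(m+1)(mt+1)$ sets. Each causes one test or at most $d$ insertions. Since $m\le W$, an insertion costs $O(\log 2W)$ comparisons. One search thus costs $O(s^2Wd\log 2W+D)$ comparisons, which gives the stated total. Lemma 7 gives the time bound. ∎

### A.4 Proof of the Lower Bounds

We use the following observation twice. Let $f_p$ be $N$ instances indexed by distinct points $p$, with pairwise different correct outputs. Suppose that each agrees with a fixed function $f_0$ on all comparisons not involving $p$. Then $\Omega(N)$ comparisons are necessary.

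Indeed, fix the coins of an algorithm making at most $Q$ comparisons, and answer according to $f_0$. At most $2Q$ points are touched. For every other $p$, the run on $f_p$ is identical, and its output is correct for at most one of them. The success probability for uniform $p$ is therefore at most $(2Q+1)/N$.

**Part (a).** There are at least $\big(\binom nd/s\big)^s\ge(n/d)^{sd/2}$ families of $s$ sets of size exactly $d$, and all are antichains. For fixed coins, $Q$ comparisons allow at most $3^Q$ outputs. Hence $3^Q\ge\frac23(n/d)^{sd/2}$.

**Part (b).** Split the vertices into blocks $A_1,\dots,A_z$ of size $m$. Let $f_0$ have the edges
$$A_b\cup(A_{b'}\setminus\{a\}),\qquad b\ne b',\quad a\in A_{b'},$$
with distinct weights $2,4,8,\dots$. For each of the $m^z$ sets $p$ missing exactly one vertex from every block, put $f_p(X)=f_0(X)+\mathbf 1[p\subseteq X]$.

The edges of $f_0$ have equal size. The set $p$ meets at least three blocks and contains no whole block. So the support of $f_p$ is an antichain with the stated $s$ and $d$.

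Let $X\supsetneq p$. Then $X$ contains a whole block $A_b$ and misses at most one vertex from every other block. The edges with first index $b$ that lie in $X$ determine $X$ among all subsets of $[n]$. Since the weights have distinct subset sums, no other set has value $f_0(X)$.

Distinct values of $f_0$ differ by at least 2. Adding the edge $p$ therefore changes only comparisons involving $p$. The supports of the $f_p$ are distinct. Their orders are also distinct, since $f_p(p)>0$ and $f_{p'}(p)=0$ for $p'\ne p$. The observation gives the bound $\Omega(m^z)$.

It remains to count values. A set with no whole block has value 0 or 1. For any other set, the value is determined by whether each block is whole, misses exactly one specified vertex, or misses at least two. There are at most $z(m+2)^{z-1}$ such patterns with a whole block.

**Part (c).**

*Step 1: A base order.* Use blocks $x^1,\dots,x^z\in\{0,1\}^m$ and $y\in\{0,1\}^q$, where $m,q\ge2$. On one block define
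$$\pi_i(x)=\prod_{j\le i}x_j,\qquad \kappa_i(x)=\prod_{j\ne i}x_j,\qquad \lambda(x)=\sum_{i=1}^m\big(2\pi_i(x)+\kappa_i(x)\big).$$
If the first zero of $x$ is at position $i$, then $\lambda(x)=2i-1$ when it is the only zero, and $\lambda(x)=2i-2$ otherwise. Also $\lambda(\mathbf 1)=3m$.

Call $(\lambda(x^1),\dots,\lambda(x^z),|y|)$ the *key* of a point, and order keys lexicographically. The polynomial
$$f_0=|y|+(q+1)\sum_{b=1}^z(3m+1)^{z-b}\lambda(x^b)$$
orders points exactly by key. It has nonnegative integer coefficients with sum less than $(q+1)(3m+1)^z$.

*Step 2: Many polynomials with this order.* Fix $\mathbf i=(i_1,\dots,i_z)\in[m]^z$. Put $G_{z+1}=\prod_j(1+y_j)=2^{|y|}$, write $M_b=G_b(\mathbf 1)$, and define
$$G_b=\kappa_{i_b}(x^b)\,(1+x^b_{i_b})\,G_{b+1}+M_{b+1}\,\pi_{i_b}(x^b).$$
These polynomials have nonnegative integer coefficients, and $M_1=3^z2^q$. Direct substitution gives
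$$G_b=\begin{cases}
0&\text{if }\lambda(x^b)<2i_b-1,\\
G_{b+1}&\text{if }\lambda(x^b)=2i_b-1,\\
M_{b+1}&\text{if }2i_b-1<\lambda(x^b)<3m,\\
M_{b+1}+2G_{b+1}&\text{if }\lambda(x^b)=3m.
\end{cases}$$
Since $0\le G_{b+1}\le M_{b+1}$, downward induction shows that $G^{\mathbf i}:=G_1$ is a nondecreasing function of the key. Thus $f_0+G^{\mathbf i}$ has the same order as $f_0$.

Let $x^{\mathbf i}$ be the assignment whose only zero in block $b$ is at position $i_b$. Coefficient by coefficient, $G^{\mathbf i}$ is at least
$$\prod_b\kappa_{i_b}(x^b)(1+x^b_{i_b})\prod_j(1+y_j).$$
Hence every superset of the point $(x^{\mathbf i},\mathbf 0)$ has coefficient at least 1 in $G^{\mathbf i}$.

*Step 3: Changing one value.* Take $p=(x^{\mathbf i},y^*)$ with $y^*\notin\{\mathbf 0,\mathbf 1\}$. The indicator $\delta_p$ of this single point has coefficients $\pm1$ on the supersets of $p$, and zero elsewhere. So
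$$f_p=f_0+G^{\mathbf i}+\delta_p$$
has nonnegative integer coefficients. Their sum $f_p(\mathbf 1)$ is less than $(q+1)(3m+1)^z+3^z2^q$.

The function $f_p$ agrees with $f_0$ on all comparisons not involving $p$. Choose a point $\bar p\ne p$ with the same key, which is possible by the choice of $y^*$. Then $f_p(p)>f_p(\bar p)$, whereas $f_{p'}(p)\le f_{p'}(\bar p)$ for every $p'\ne p$. The orders are therefore pairwise distinct, and $\Omega(m^z(2^q-2))$ comparisons are necessary.

Fix $z\ge1/\varepsilon$. For large $W$, take the largest $q$ with $3^z2^q\le W/2$, and then the largest $m$ with $(q+1)(3m+1)^z\le W/2$. This gives $2^q=\Theta(W)$, $m^z=\Theta(W/\log W)$ and $n=zm+q=O(W^\varepsilon)$, proving (c).

**Part (d).** Use the same construction with $q=2$ and $z=\lfloor\log_3m\rfloor$. Put $h=|y|+\sum_b\lambda(x^b)$ and
$$f^{\mathbf i}=(M_1+2)\,h+G^{\mathbf i}+\frac{f_0}{f_0(\mathbf 1)}.$$
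The polynomials $h$ and $f_0$ have the same support, so every non-zero coefficient of $f^{\mathbf i}$ is at least 1. The coefficients sum to a number $W=O(m^2\log m)$ that is independent of $\mathbf i$ and at least $n$.

The sum of the last two terms lies in $[0,M_1+1]$ and is a strictly increasing function of the key. Since $h$ is integer-valued, $f^{\mathbf i}$ orders points first by $h$ and then by key. This order does not depend on $\mathbf i$.

An algorithm therefore has the same output distribution on all $m^z$ instances. The set $(x^{\mathbf i},\mathbf 0)$ is an edge of $f^{\mathbf i}$, so each of these $m^z$ sets must appear in the list with probability at least $2/3$. The expected list size is at least $\frac23m^z=W^{\Omega(\log W)}$. ∎
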